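# The Equilibrium Robustness of Structured Bandits to Strategic Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Parkes and Xu (2020) showed that classical bandit algorithms tolerate arms that inflate their own rewards under a budget, and that UCB gains nothing from the arms being rational. Their bounds grow with the number of arms $K$. We study a principal who has too many arms to try and must generalize across them. We give a mechanism that uses no payments and does not know the budgets. For $d$-dimensional linear rewards, its regret in *every* Nash equilibrium is
$$\widetilde O\big(\min\{d\sqrt T,\ d^2/\underline\Delta\}+d^2\bar B\big),$$
where $T$ is the horizon, $\underline\Delta$ is the smallest gap and $\bar B$ is the largest budget of a *single* arm. The bound is independent of $K$, and it holds for general reward classes with $d$ replaced by the eluder dimension. Our second set of results shows that linear dependence on $\bar B$ is necessary, and that no comparable bound is possible against arbitrary inflation, even when the optimal arm is untouched. So once the principal must generalize, strategic manipulation is provably easier than adversarial manipulation.

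## 1 Introduction

A large marketplace cannot test each of its sellers. It tests a few, fits a model on their features, and predicts the quality of the rest. The sellers who are tested can raise their ratings with discounts or gifts. In doing so they also change what the model says about their competitors.

There are two kinds of actors. The *principal* runs a bandit algorithm. Each *arm* wants to be pulled as often as possible, and can add to its own rewards subject to a total budget $B_i$.

Feng, Parkes and Xu (2020) introduced this game and proved that UCB, $\varepsilon$-Greedy and Thompson Sampling have regret $O(\sum_{i\ne i^*}(B_i+\ln T/\Delta_i))$. Inflation corrects itself in their setting, because an overrated arm is pulled until its budget is gone. They also asked whether restricting the arms to equilibrium play gives better bounds, and showed that for UCB it does not.

Self-correction fails when the principal generalizes. Suppose a mediocre restaurant buys good reviews. The model may then conclude that an untried restaurant with the opposite features is poor. That restaurant is never shown, so the mistake persists and nobody has to keep paying for it. This leads to our question:

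> *Can a principal who does not know the budgets generalize across strategic arms and remain robust? Does it help that the arms are rational?*

### 1.1 Our Results and Implications

**Results.** We answer both questions affirmatively with a mechanism called *Severance*. An arm under evaluation is pulled for as long as it keeps up with the best arm found so far. When it falls behind, it receives further unconditional pulls in proportion to how long it lasted. Only these further pulls are used for learning. The proportion declines slightly over time, so a clearly inferior arm prefers to spend its budget now, before the measurement begins.

Theorem 3.2 shows that Severance turns any search procedure that tolerates small relative errors into a bandit algorithm with low regret in every Nash equilibrium. For classes of eluder dimension $d$, including linear rewards, this gives the bound in the abstract (Theorem 4.1). It holds for bounded and unbounded rewards. The arms may know nothing about the means, or they may know everything and observe one another.

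Two lower bounds complement this.

- Every algorithm has equilibrium regret $\Omega(d\bar B)$ under some prior (Proposition 5.2).
- When $K$ is large, an algorithm with regret $R$ on honest arms can be driven to regret $T/8$ by arms that have budgets $20R$ and need not act in their own interest (Theorem 5.1).

**Implications.** Equilibrium play can reduce regret from linear in $T$ to about $\sqrt T$. To our knowledge, this is the first such separation in the budgeted model. The $d\sqrt T$ term is already necessary without manipulation (Lattimore and Szepesvári, 2020, Chapter 24), so robustness costs only logarithmic factors there. The total budget $\sum_iB_i$ plays no role and may far exceed $T$.

We leave two questions open. The first is whether $d\bar B$ or $d^2\bar B$ is the right budget term. The second is whether the result survives if arms can also lower their rewards, which Feng, Parkes and Xu allow for suboptimal arms. We have not optimized constants or logarithmic factors.

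### 1.2 Additional Related Work

Dong et al. (2022) extend the budgeted model to combinatorial bandits, where each base arm is still estimated separately. For linear bandits with adversarial corruption of known total size $C$, He et al. (2022) obtain regret $\widetilde O(d\sqrt T+dC)$. H. Liu et al. (2024) and Di and Gu (2026) extend this line of work, also for known $C$. Such bounds are unattainable for unknown $C$ (Bogunovic et al., 2021; He et al., 2022), unless the adversary must pay before seeing the chosen arm (Wei et al., 2022). Strategic arms pay only when pulled, so that exception does not apply.

Extra pulls are used as an incentive by Braverman et al. (2019) and Esmaeili et al. (2025), and bonuses by Ben Yahmed et al. (2024). These works have no shared reward model. Kleine Buening et al. (2024) and X. Li and Zhong (2026) study linear bandits whose arms misreport features. They obtain guarantees in every equilibrium by threatening elimination, at a cost polynomial in $K$.

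We borrow several tools. The lump sum strategy and the coupling of reward sequences come from Feng, Parkes and Xu. We compare the worst outcome of one strategy with the best outcome of another, as in obvious dominance (S. Li, 2017). Our search procedure combines the eluder argument of Russo and Van Roy (2013) with the observation that errors proportional to the gap are harmless (C. Liu et al., 2023; H. Liu et al., 2024).

## 2 The Model: Strategic Manipulations in Structured Bandits

There are $K$ arms and $T\ge2$ rounds. The true rewards of arm $i$ are i.i.d. and 1-sub-Gaussian with mean $\mu_i$. The principal knows a closed class $\mathcal F\subseteq[0,1]^K$ that contains $\mu$. In the *linear* case, $\mathcal F$ consists of all vectors $(\langle\theta,\phi_i\rangle)_{i\le K}$ in $[0,1]^K$, for known features $\phi_i\in\mathbb R^d$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

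In round $t$ the principal pulls an arm $I_t$ and may make an announcement to it. The arm sees its true reward $r_t$ and adds $\alpha_t\ge0$. The principal sees only $r_t+\alpha_t$. Arm $i$ can add at most $B_i$ in total. In the *bounded* variant we also require $r_t\in[0,1]$ and $r_t+\alpha_t\le1$. Our results cover both variants.

Arm $i$ maximizes $\mathbb E[n_i(T)]$, its expected number of pulls. The regret is $R(T)=\sum_{t\le T}\Delta_{I_t}$.

**LSI manipulation.** An arm plays *Lump Sum Investing* (LSI) if it adds the largest feasible amount at every pull. After any such pull, either its budget is exhausted or its reported reward was $1$.

### 2.1 Solution Concepts

The reward distributions and budgets are drawn from a prior that the principal does not know. Each arm learns its own budget and an arbitrary signal about the instance. During play it observes its own rewards and announcements, and possibly any other part of the past. A *Nash equilibrium* is a profile of randomized adaptive strategies in which no arm can gain by deviating alone. A point prior gives the fixed-instance game.

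Let $\bar B$ be a number such that $\max_iB_i\le\bar B$ almost surely. Let $\underline\Delta\ge0$ be an almost sure lower bound on the nonzero gaps. The principal knows neither.

If the prior, signals and rewards have finite support and all amounts are whole cents, the game induced by our mechanism is finite, so equilibria exist. The upper bounds apply unchanged to that game, because the only deviation they use is a switch to LSI.

## 3 Severance is Robust in Every Equilibrium

We first describe the mechanism, then state its regret bound and the key lemmas. Full proofs are in Appendices A and B.

### 3.1 The Severance Principal

The mechanism uses $\mathcal F$ only through a search procedure.

**Definition 3.1.** Let $q,\kappa$ be positive integers. A *$(q,\kappa)$-search* for $\mathcal F$ is a deterministic procedure that adaptively names at most $q$ arms and receives a real answer $v_j$ for each named arm $j$. It must satisfy the following for every $\mu\in\mathcal F$: if all answers obey $|v_j-\mu_j|\le\Delta_j/\kappa$, then some named arm has $\Delta_j\le T^{-1/2}$.

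Given such a search, set
$$N=\lceil\log_4T\rceil+1,\qquad \gamma=\sqrt{12\ln T},\qquad M=4000\,\kappa N^3,\qquad \beta=\gamma\sqrt M,$$
$$n_\ell=4^{\ell-1},\qquad L_\ell=M-\frac{\ell M}{2N}.$$

The mechanism starts with an arbitrary *incumbent* arm $c_1$. It runs epochs $\ell=1,2,\dots$ and stops after round $T$. Epoch $\ell$ has three steps.

1. **Set the bar.** Pull $c_\ell$ for $n_\ell$ rounds. The *bar* $\lambda_\ell$ is the smaller of $1$ and the average observed reward. It is also the incumbent's *score*.

2. **Search.** Run the search from scratch. When it names an arm $j$ for the first time in this epoch, announce $(\ell,\lambda_\ell)$ to $j$ and hold the following *trial*. If it names $j$ again, repeat the answer.
   - *Audition.* Pull $j$ repeatedly, observing $y_1,y_2,\dots$, and let $Z_k=\sum_{s\le k}(\lambda_\ell-y_s)$. The arm is *dismissed* at pull $k$ if $Z_k>2\beta\sqrt k$. Stop at dismissal or after $n_\ell$ pulls.
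   - *Severance.* If the audition lasted $k$ pulls, pull $j$ another $m=\min\{L_\ell k,n_\ell\}$ times. Let $\bar y$ be the average of these $m$ observations.
   - *Answer.* If $m=n_\ell$, then $j$ is a *finalist* with score $\bar y$, and $v_j=\bar y$. Otherwise $v_j=\min\{\bar y,\lambda_\ell\}$.

3. **Update.** Let $c_{\ell+1}$ have the highest score among the incumbent and the finalists.

At most $N$ epochs begin. In each of them, $L_\ell$ is an integer in $[M/2,M-1]$. No arm is ever eliminated, since the bar it failed to meet may itself have been inflated.

### 3.2 Regret Upper Bound at Equilibrium

**Theorem 3.2.** *Suppose the principal runs Severance with a $(q,\kappa)$-search for $\mathcal F$. For every prior and information structure, every Nash equilibrium satisfies*
$$\mathbb E[R(T)]\le 414\,q\kappa NM\bar B+\min\Big\{9M\gamma\sqrt{qNT},\ \frac{75\,qNM^2\gamma^2}{\underline\Delta}\Big\}+2 .$$
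*Up to factors polylogarithmic in $T$, this is $q\kappa^2\bar B+\min\{\kappa\sqrt{qT},\,q\kappa^2/\underline\Delta\}$.*

The threat to the mechanism is an arm that fails its audition on purpose and keeps its budget. It can then corrupt its answer and hide the best arm. Other arms may reward it for doing so, or punish it for refusing.

Consider pull $k$ of an audition in epoch $\ell$. Let $Z^\circ_k=\sum_{s\le k}(\lambda_\ell-r_s)$ be the shortfall of the arm's true rewards. The arm *hoards* if the manipulation prescribed by its strategy gets it dismissed at this pull and leaves it a budget $b$, where
$$Z_k^\circ\ge 2M\bar Bk/n_\ell\qquad\text{and}\qquad b\ge500N^3Z_k^\circ .\tag{1}$$
In words, the arm is clearly below the bar and could have lasted much longer. It can check these conditions before it acts.

Let $\mathcal E$ be the concentration event of Appendix A. It has probability at least $1-T^{-3}$ under every strategy profile. The next lemma is the main step.

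**Lemma 3.3.** *Fix any strategy profile and any arm $j$. Let $j$ deviate by switching to LSI at the first pull at which it would hoard. Couple the two runs as in Appendix A. If $\mathcal E$ holds in the original run, the deviation does not decrease $n_j(T)$. If in addition $j$ hoards before the last epoch of that run, the deviation increases $n_j(T)$.*

*Proof sketch.* Let $g=\lambda_\ell-\mu_j$. A unit of budget buys about $1/g$ audition pulls now, and hence about $L_\ell/g$ pulls in all. No other arm can interrupt these pulls. Whatever the others do, the bar cannot later fall by more than $g/(12N)$. Meanwhile $L_\ell$ falls by at least a fraction $1/(2N)$ in each epoch. So spending now beats even the most favorable future. ∎

**Lemma 3.4.** *In every Nash equilibrium, with probability at least $1-2/T$, the event $\mathcal E$ holds and no arm hoards before the last epoch.*

Arms close to the bar may keep their budgets, but their answers cannot be far off. All other arms have little budget left relative to their severance. Let
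$$\tau_\ell=4M\bar B/n_\ell+\gamma/\sqrt{n_\ell}.$$

**Lemma 3.5.** *Suppose $\mathcal E$ holds and epoch $\ell$ is completed without hoarding. Then every answer in that epoch satisfies $|v_j-\mu_j|\le\Delta_j/(2\kappa)+\tau_\ell$, and $\Delta_{c_{\ell+1}}\le4\kappa\tau_\ell$.*

The bar therefore approaches $\mu^*$ quickly, which makes every trial cheap. Summing over trials gives Theorem 3.2.

## 4 The Robustness of Linear Bandits and Classes of Bounded Eluder Dimension

We use the definition of Russo and Van Roy (2013). A sequence of arms $j_1,\dots,j_n$ is *$\eta$-independent* if for each $t$ there are $f,f'\in\mathcal F$ with
$$\sum_{s<t}\big(f(j_s)-f'(j_s)\big)^2\le\eta^2\qquad\text{and}\qquad f(j_t)-f'(j_t)>\eta.$$
Let $d_E\ge1$ be an integer that bounds the length of every such sequence with $\eta\ge T^{-1/2}$.

**Theorem 4.1.** *Every class $\mathcal F$ has a $(d_EN,\ \lceil4\sqrt{d_E}\rceil+1)$-search. With this search, every Nash equilibrium of Severance satisfies*
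$$\mathbb E[R(T)]=\widetilde O\big(\min\{d_E\sqrt T,\ d_E^2/\underline\Delta\}+d_E^2\bar B\big).$$
*For linear rewards one can take $d_E=O(d\log(dT))$, and each search step solves $K$ linear programs.*

The search is optimistic. Write $f^*=\max_jf(j)$. At step $t$, call $f\in\mathcal F$ *consistent* if
$$|f(j_s)-v_{j_s}|\le\big(f^*-f(j_s)\big)/\kappa\qquad\text{for all }s<t.$$
Choose a consistent $f_t$ with the largest $f_t^*$, and name a maximizer $j_t$ of $f_t$. Stop after $d_EN$ steps, or earlier if no function is consistent. The analysis is in Appendix C.

## 5 Regret Lower Bounds

The proofs for this section are in Appendix D.

### 5.1 Necessity of Equilibrium Behavior

**Theorem 5.1.** *For every $d\ge3$ there are $K=1+\lfloor e^{(d-2)/64}\rfloor$ feature vectors in $\mathbb R^d$ with the following property. Suppose an algorithm has expected regret at most $R\le(K-1)/32$ on every linear instance with zero budgets. Then some linear instance and some inflation strategies give it expected regret at least $T/8$, although every budget is at most $20R$ and the optimal arm has none.*

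So a bound $A+C\bar B$ that holds for all strategies requires $A>(K-1)/32$ or $A(1+20C)\ge T/8$. Take $T=K$, so that $d=O(\log T)$. In equilibrium, Theorem 4.1 attains $A=\sqrt T\,\mathrm{polylog}\,T$ and $C=\mathrm{polylog}\,T$. For large $T$ this violates both requirements.

The construction combines the nearly orthogonal features of Du et al. (2020) and Lattimore et al. (2020) with the indistinguishability argument of Bogunovic et al. (2021).

**Remark.** The proof also shows that regret is at least $T/8$ in every equilibrium if one player owns all the suboptimal arms. Theorem 3.2 therefore needs the arms to pursue their separate interests.

### 5.2 Tightness in the Budget at Equilibrium

**Proposition 5.2.** *Let $d\ge2$, and let $\bar B$ be a positive integer with $2(d-1)\bar B\le T$. There are a prior over $d$-dimensional linear instances and an information structure such that, for every algorithm, every Nash equilibrium has $\mathbb E[R(T)]\ge(d-1)\bar B/8$.*

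# Appendix

## A Useful Definitions and Inequalities

A *block* is the incumbent's run in Step 1, an audition, or a severance. Each block pulls one arm in consecutive rounds, and in epoch $\ell$ it has length at most $n_\ell$. The *last epoch* is the one containing round $T$.

For each round $t$ and arm $j$, draw in advance an independent list of $T$ true rewards of arm $j$. A block that starts in round $t$ with arm $j$ reads its rewards from list $(t,j)$. To couple two strategy profiles, we use the same instance, signals, private coins and lists.

Let $\mathcal E$ be the event that the list $r_1,\dots,r_T$ of every block that starts satisfies
$$\Big|\sum_{s\le x}(r_s-\mu_j)\Big|\le\gamma\sqrt x\qquad\text{for all }x\le T,\tag{2}$$
where $j$ is the block's arm. This includes entries that are never read.

Given the instance, the play before round $t$ is independent of the lists $(t,\cdot)$. The sub-Gaussian tail bound and a union bound over $t$ and $x$ give
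$$\mathbb P(\mathcal E^c)\le2T^2e^{-\gamma^2/2}=2T^{-4}\le T^{-3}.$$

The next two lemmas hold on $\mathcal E$ for every strategy profile. Let $e_\ell=\bar B/n_\ell+\gamma/\sqrt{n_\ell}$. Note that $e_{\ell+1}\le e_\ell/2$ and $e_\ell\le\tau_\ell\le4\tau_{\ell+1}$.

**Lemma A.1.** *Every score in epoch $\ell$ is within $e_\ell$ of its arm's mean. For every $p\ge\ell$, both $\mu_{c_p}$ and $\lambda_p$ are at least $\lambda_\ell-3e_\ell$ whenever they are defined.*

*Proof.* A score averages $n_\ell$ observations whose total inflation is at most $\bar B$. Truncation at $1$ only moves it toward the mean. So (2) gives the first claim, and in particular $\mu_{c_\ell}\ge\lambda_\ell-e_\ell$.

The winning score in epoch $p$ is at least $\lambda_p$. Hence $\mu_{c_{p+1}}\ge\lambda_p-e_p$ and $\lambda_{p+1}\ge\mu_{c_{p+1}}-e_{p+1}$. Starting from $\lambda_\ell$, these losses add up to at most $e_\ell+2\sum_{p>\ell}e_p\le3e_\ell$. ∎

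**Lemma A.2.** *Suppose an audition of arm $j$ in epoch $\ell$ has had $k\ge1$ pulls, with total inflation $a$. Let $g=\lambda_\ell-\mu_j$.*

*(a) If the arm is dismissed at pull $k$, then $kg>a+\beta\sqrt k$. In particular,*
$$g>0,\qquad a<kg,\qquad \beta^2/g^2<k,\qquad \gamma/\sqrt k<g/\sqrt M.\tag{3}$$

*(b) In every case, $kg\le a+4\beta\sqrt k$.*

*Proof.* By (2), $|Z_k-(kg-a)|\le\gamma\sqrt k\le\beta\sqrt k$, which gives (a).

The arm was not dismissed at pull $k-1$, so $Z_{k-1}\le2\beta\sqrt{k-1}$, where $Z_0=0$. Thus $(k-1)g\le a+3\beta\sqrt k$. Adding $g\le1\le\beta\sqrt k$ gives (b). ∎

At a dismissal, (2) and (3) give $|Z_k^\circ-kg|\le\gamma\sqrt k\le kg/2$. Substituting into (1), we obtain two facts on $\mathcal E$. An arm that hoards satisfies
$$g\ge M\bar B/n_\ell\qquad\text{and}\qquad b\ge250N^3kg.\tag{4}$$
An arm that is dismissed without hoarding satisfies
$$g<4M\bar B/n_\ell\qquad\text{or}\qquad b<750N^3kg.\tag{5}$$

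## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.3

If $j$ never hoards, the two runs coincide. Otherwise, suppose it first hoards at pull $k$ of an audition that starts in round $t_0$ of epoch $\ell$. The runs agree until $j$ acts at that pull.

In the original run, let $a$ be the arm's inflation during this audition and let $b$ be its remaining budget. Its budget at the start of round $t_0$ is then $a+b\le\bar B$. Let $g=\lambda_\ell-\mu_j$, so that (3) and (4) hold.

Let $X$ and $X'$ count the pulls of $j$ in rounds $t_0,\dots,T$ in the original and the deviating run. We compare both with
$$Q=(L_\ell+1)(a+b)/g.$$

**Step 1: $X<Q$.** Put $\varepsilon=1/(12N)\le1/24$. By (3), (4) and $k\le n_\ell$,
$$e_\ell\le g/M+g/\sqrt M\le2g/\sqrt M.$$
Since $N\ge2$, we have $\sqrt M\ge72N$, and so $3e_\ell\le\varepsilon g$.

Lemma A.1 now has two consequences for every epoch $p\ge\ell$. First, $\mu_{c_p}>\mu_j$, so $j$ is not the incumbent. Second, $g_p:=\lambda_p-\mu_j\ge(1-\varepsilon)g$. All $X$ pulls therefore come from trials, of which $j$ has at most one per epoch.

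Suppose its audition in epoch $p\ge\ell$ has $k_p$ pulls and inflation $a_p$. By Lemma A.2(b) and the AM–GM inequality,
$$k_pg_p\le a_p+\varepsilon k_pg_p+\frac{4\beta^2}{\varepsilon g_p}.$$
We have $(1-\varepsilon)^{-2}\le1+3\varepsilon$, $(1-\varepsilon)^{-3}\le5/4$ and $\beta^2/g^2<k$. Hence
$$k_p\le\frac{a_p}{(1-\varepsilon)^2g}+\frac{4\beta^2}{\varepsilon(1-\varepsilon)^3g^2}\le\Big(1+\frac1{4N}\Big)\frac{a_p}g+60Nk.$$

This trial has at most $(L_p+1)k_p$ pulls, and $L_p+1\le M$. We also have $a_\ell=a$ and $\sum_{p>\ell}a_p\le b$, while $L_p\le L_\ell-M/(2N)$ for $p>\ell$. Summing over at most $N$ trials,
$$
\begin{aligned}
gX&\le(L_\ell+1)(a+b)-\frac M{2N}\,b+\frac M{4N}(a+b)+60N^2Mkg\\
&=gQ-\frac M{4N}\big(b-a-240N^3kg\big).
\end{aligned}
$$
The last bracket is positive, because $a<kg$ and $b\ge250N^3kg$. So $X<Q$.

**Step 2: $X'\ge\min\{Q,\ T-t_0+1\}$.** If the horizon interrupts this trial in the deviating run, then $j$ receives all $T-t_0+1$ rounds. Otherwise let $k'$ be the length of its audition. By (4),
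$$n_\ell\ge M\bar B/g\ge L_\ell(a+b)/g.\tag{6}$$

We claim that $k'\ge(a+b)/g$. If $k'=n_\ell$, this follows from (6). Otherwise $j$ is dismissed at a pull $k'\ge k$, where it plays LSI. A report of $1\ge\lambda_\ell$ cannot cause dismissal, since it does not increase $Z$. So the arm's budget is exhausted, and its inflation in the audition equals $a+b$. The audition reads the same list as in the original run, and that list satisfies (2). Lemma A.2(a) uses nothing else, so it gives the claim.

By the claim and (6), the severance has length $\min\{L_\ell k',n_\ell\}\ge L_\ell(a+b)/g$. The trial therefore has at least $Q$ pulls.

**Conclusion.** Since $X\le T-t_0+1$, the two steps give $X'\ge X$. If $j$ hoards before the last epoch, then epoch $\ell$ is not the last. The original run then pulls $c_{\ell+1}\ne j$ after round $t_0$. So $X<T-t_0+1$, and $X'>X$. ∎

### B.2 Proof of Lemma 3.4

Let $A_j$ be the event that arm $j$ hoards at some time in the equilibrium run. Let $A_j'\subseteq A_j$ be the event that it hoards before the last epoch.

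The deviation in Lemma 3.3 changes nothing outside $A_j$. It loses nothing on $\mathcal E$, gains at least one pull on $A_j'\cap\mathcal E$, and loses at most $T$ pulls on $A_j\cap\mathcal E^c$. In equilibrium it is not profitable, so
$$\mathbb P(A_j'\cap\mathcal E)\le T\,\mathbb P(A_j\cap\mathcal E^c).$$

At most $T$ arms are pulled in any run, so $\sum_j\mathbb I\{A_j\}\le T$. Summing over $j$ gives
$$\mathbb P\Big(\mathcal E\cap\bigcup_jA_j'\Big)\le T^2\,\mathbb P(\mathcal E^c)\le1/T.$$
Adding $\mathbb P(\mathcal E^c)\le1/T$ completes the proof. ∎

### B.3 Proof of Lemma 3.5

**The answers.** A finalist's answer has error at most $e_\ell\le\tau_\ell$, by Lemma A.1.

Any other named arm $j$ has $m=L_\ell k<n_\ell$. So $k<n_\ell$, the arm was dismissed, and $g=\lambda_\ell-\mu_j>0$. Since $m\ge Mk/2$, (3) gives $\gamma/\sqrt m\le2g/M$. The inflation during severance lies between $0$ and the remaining budget $b$. As $v_j=\min\{\bar y,\lambda_\ell\}$,
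$$-\frac{2g}M\le v_j-\mu_j\le\min\Big\{g,\ \frac bm+\frac{2g}M\Big\}.$$

In the first case of (5), the error is at most $g\le\tau_\ell$. In the second case, it is at most
$$\frac{(1500N^3+2)\,g}M\le\frac g{2\kappa}\le\frac{\Delta_j+e_\ell}{2\kappa},$$
where we used $\lambda_\ell\le\mu^*+e_\ell$. This proves the first claim.

**The next incumbent.** Suppose every named arm had $\Delta_j>2\kappa\tau_\ell$. Then every answer would have error at most $\Delta_j/\kappa$. By Definition 3.1, some named arm would have $\Delta_j\le T^{-1/2}$. This is a contradiction, because $n_\ell\le T$ implies $T^{-1/2}\le\tau_\ell$.

So some named arm $j$ has $\Delta_j\le2\kappa\tau_\ell$. If $j$ is a finalist, the winning score is at least $\mu_j-e_\ell$. If it is not, the winning score is at least $\lambda_\ell>\mu_j$. In both cases $\mu_{c_{\ell+1}}\ge\mu_j-2e_\ell$. Hence $\Delta_{c_{\ell+1}}\le(2\kappa+2)\tau_\ell\le4\kappa\tau_\ell$. ∎

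### B.4 Proof of Theorem 3.2

The complement of the event in Lemma 3.4 contributes at most $2$ to the expected regret. From now on, assume that this event holds.

In every epoch, $\Delta_{c_\ell}\le16\kappa\tau_\ell$. For $\ell=1$ this holds because $\tau_1\ge1$, and for $\ell>1$ it follows from Lemma 3.5. Lemma A.1 then gives $\mu^*-\lambda_\ell\le17\kappa\tau_\ell$.

Consider a block of epoch $\ell$ that pulls arm $j$ exactly $x$ times. Since $x\le n_\ell$,
$$x\tau_\ell\le4M\bar B+\gamma\sqrt x.$$

If the block belongs to a trial, let $k$ be the realized length of the audition and let $g=\lambda_\ell-\mu_j$. Then $\Delta_j\le g+17\kappa\tau_\ell$ and $x\le Mk$. By Lemma A.2(b),
$$xg\le\frac xk\big(\bar B+4\beta\sqrt k\big)\le M\bar B+4M\gamma\sqrt x.$$
Since $17\kappa\le M$, every block, including the incumbent's, satisfies
$$x\Delta_j\le69\,\kappa M\bar B+5M\gamma\sqrt x.\tag{7}$$

There are at most $N(2q+1)\le3qN$ blocks, and their lengths sum to $T$. By the Cauchy–Schwarz inequality,
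$$R(T)\le207\,q\kappa NM\bar B+5M\gamma\sqrt{3qNT}.$$

For the gap-dependent bound, suppose $\Delta_j>0$. Then $5M\gamma\sqrt x\le x\Delta_j/2+25M^2\gamma^2/(2\Delta_j)$, so (7) gives
$$x\Delta_j\le138\,\kappa M\bar B+25M^2\gamma^2/\underline\Delta.$$
Summing over the blocks completes the proof. ∎

## C Omitted Proofs in Section 4

**The search.** Let $\kappa=\lceil4\sqrt{d_E}\rceil+1$. The consistent functions form a compact set, so $f_t$ exists whenever that set is nonempty.

Suppose all answers satisfy $|v_j-\mu_j|\le\Delta_j/\kappa$. Then $\mu$ is always consistent, and the search runs for $d_EN$ steps. The consistent set shrinks over time, so $\mu^*\le f_t^*\le f_s^*$ for $s<t$. Define
$$w_t=f_t(j_t)-\mu_{j_t}=f_t^*-\mu_{j_t}\in[\Delta_{j_t},1].$$

For $s<t$, let $\delta_{s,t}=|f_t(j_s)-\mu_{j_s}|$. Both $f_t$ and $\mu$ are consistent with the answer at step $s$. Hence
$$\kappa\,\delta_{s,t}\le\big(f_t^*-f_t(j_s)\big)+\Delta_{j_s}\le(w_s+\delta_{s,t})+w_s,$$
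and so $\delta_{s,t}\le2w_s/(\kappa-1)\le w_s/(2\sqrt{d_E})$.

Suppose every named arm has gap greater than $T^{-1/2}$. Then every $w_t$ lies in one of the $N-1$ intervals $(\eta,2\eta]$ with $\eta=2^iT^{-1/2}$ and $0\le i\le N-2$. One interval contains $w_t$ for at least $d_E+1$ steps. Keep the first $d_E+1$ of these steps.

For each kept step $t$, summing over the earlier kept steps $s$ gives
$$\sum_s\delta_{s,t}^2\le d_E\cdot\frac{\eta^2}{d_E}=\eta^2,$$
while $f_t(j_t)-\mu_{j_t}>\eta$. So the kept arms form an $\eta$-independent sequence of length $d_E+1$, a contradiction. The procedure is therefore a $(d_EN,\kappa)$-search, and the regret bound follows from Theorem 3.2.

**Linear rewards.** This bound is standard, and we include it for completeness. We may assume that the features span $\mathbb R^d$. Use as a basis $d$ features of maximal absolute determinant, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). In these coordinates every feature lies in $[-1,1]^d$ by Cramer's rule, and every admissible $\theta$ lies in $[0,1]^d$.

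Given an $\eta$-independent sequence of length $n$, let
$$V_t=\frac{\eta^2}dI+\sum_{s<t}\phi_{j_s}\phi_{j_s}^\top.$$
The witnesses $\theta,\theta'$ at step $t$ satisfy $\|\theta-\theta'\|_{V_t}^2\le2\eta^2$ and $\langle\theta-\theta',\phi_{j_t}\rangle>\eta$. So $\|\phi_{j_t}\|^2_{V_t^{-1}}>1/2$, and $\det V_{t+1}\ge\frac32\det V_t$.

Since $\det V_{n+1}\le(\operatorname{tr}V_{n+1}/d)^d$ and $\eta^{-2}\le T$, we get $(3/2)^n\le(1+dnT)^d$. Thus $n=O(d\log(dT))$.

Finally, once the maximizing arm is fixed, the consistency constraints and the objective are linear in $\theta$. Each step therefore needs one linear program per arm. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 5.1

Two independent uniform vectors in $\{\pm(d-2)^{-1/2}\}^{d-2}$ have inner product above $1/4$ with probability at most $e^{-(d-2)/32}$, by Hoeffding's inequality. By a union bound over pairs, there is a set $U$ of $K-1$ unit vectors whose pairwise inner products are at most $1/4$.

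Arm $0$ has feature $(1,0,\mathbf 0)$, and arm $u\in U$ has feature $(0,1,u)$. All true rewards are deterministic.

In the first instance, $\theta=(3/4,5/8,\mathbf 0)$ and all budgets are zero. Let $Y$ count the pulls of arms in $U$. Each such pull costs $1/8$, so $\mathbb E[Y]\le8R$. By Markov's inequality, $\mathbb P(Y>32R)\le1/4$. Moreover, some $u^*\in U$ is pulled with probability at most $8R/(K-1)\le1/4$. So with probability at least $1/2$, the algorithm never pulls $u^*$ and has $Y\le32R$.

In the second instance, $\theta=(3/4,1/2,u^*/2)$. Arm $u^*$ has mean $1$, arm $0$ has mean $3/4$, and every other arm has mean in $[0,5/8]$. Arms $0$ and $u^*$ have no budget. Every other arm has budget $20R$ and raises its reward to $5/8$ for as long as it can. This budget covers $32R$ pulls.

Use the same coins for the algorithm in both instances. On the event above the two runs coincide, and every round costs at least $1/4$ in the second instance. Its expected regret is therefore at least $T/8$.

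For the remark, a player who owns every arm except $u^*$ can secure $T/2$ expected pulls with this strategy. It obtains at least that many in equilibrium, and each costs the principal at least $1/4$. ∎

### D.2 Proof of Proposition 5.2

Take $d$ arms whose features are the standard basis, with deterministic rewards. The prior has $d$ states.

- State $0$ has probability $1/2$. Arm $d$ has mean $1/2$ and no budget. Every other arm has mean $0$ and budget $\bar B$.
- For $1\le j<d$, state $j$ has probability $1/(2(d-1))$. It equals state $0$, except that arm $j$ has mean $1$ and no budget.

Each arm observes only its own mean, budget, pulls and announcements. Fix an equilibrium, and let $p_j$ be the probability that arm $j$ is pulled at least $\bar B$ times in state $j$.

If arm $j$ is pulled fewer times in state $j$, the regret is at least $(T-\bar B)/2\ge T/4$. Hence
$$\mathbb E[R(T)]\ge\frac T{8(d-1)}\sum_{j<d}(1-p_j)\ge\frac{\bar B}4\sum_{j<d}(1-p_j).$$

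When arm $j$ has mean $0$, it can deviate by reporting $1$ on its first $\bar B$ pulls. To the principal and the other arms, state $0$ then looks exactly like state $j$ through the $\bar B$-th pull of arm $j$. So in equilibrium, the states other than $j$ contribute at least $p_j\bar B/2$ to the expected pulls of arm $j$. Each of these pulls costs at least $1/2$. Hence
$$\mathbb E[R(T)]\ge\frac{\bar B}4\sum_{j<d}p_j.$$
Averaging the two bounds gives $\mathbb E[R(T)]\ge(d-1)\bar B/8$. ∎
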